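# Regret Lower Bound and Optimal Confidence Set for Optimism in High-Dimensional Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yang and Narisetty (2021) proposed an optimistic algorithm for the $s$-sparse contextual linear bandit that uses an $\ell_1$-ball as its confidence set. Under a margin condition, their regret bound is $O(s^2(\log d+\log T)\log T)$. We determine how far any other confidence set can improve on it. First, we give a two-armed problem with bounded, well-conditioned features on which every optimistic policy with the same coverage has regret $\Omega((s^2\log d+s\log T)\log T)$ for $s\le d^{1/2-\varepsilon}$, whatever the center and shape of its sets. A greedy policy has regret $O(s\log(dT))$ on this problem. The lower bound is attained and extends to every margin parameter $\alpha\in(0,1]$. If the sets may not rely on a sparsity bound, the regret is $\Omega(d^{3/2}\log T)$, even when the true parameter has one nonzero entry. Second, at a fixed confidence level, we find the exact leading constant of the best optimistic policy. It has phase transitions at $s=d^{1/4}$ and $s=d^{1/2}$, and it is attained by an $\ell_1$-ball whose radius is set by a signal detection test.

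## 1 Introduction

Many sequential decisions are tailored to a long list of measurements. A physician, for example, may choose between a low and a high dose after seeing a patient's biomarkers. The contextual linear bandit models such problems by making the mean reward of each arm linear in an observed feature vector. A standard way to design a policy is optimism in the face of uncertainty. The learner maintains a confidence set for the unknown parameter and pulls the arm with the largest plausible reward (Abbasi-Yadkori et al., 2011). A better confidence set is then the natural route to a better algorithm.

When the dimension $d$ is large and the parameter is $s$-sparse, Li, Yang and Narisetty (2021), henceforth LYN, argue that the set should be an $\ell_1$-ball. For margin parameter $\alpha=1$, they give a regret upper bound of order $s^2(\log d+\log T)\log T$ and a lower bound of order $\log d+\log T$. Liu and Song (2025) have since shown, in a closely related model, that a policy which is greedy after a short initial phase attains $s(\log d+\log T)$ up to a factor $\log s$. One may therefore suspect that the $\ell_1$-ball is too crude, and that a sharper center or a different shape would recover the missing factors.

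We show that no confidence set recovers them. Theoretically, we prove a finite-horizon lower bound for all optimistic policies with valid confidence sets (Theorem 1). When $s\le d^{1/2-\varepsilon}$ and $\log T=O(\log d)$, it matches the upper bound of LYN in $s$, $d$ and $T$ for every $\alpha\in(0,1]$. For larger $s$, the factor $s^2\log d$ gives way to $s\sqrt d$. Methodologically, we construct an $\ell_1$-ball that is optimal among all confidence sets on our problem, including the leading constant (Theorems 2 and 3). For $s$ polynomially smaller than $\sqrt d$, this constant is given by the detection boundary of Ingster (1997) and Donoho and Jin (2004).

Technically, the regret depends on the width of the confidence set in the direction of the next feature vector. A large diameter does not imply a large width in a random direction. For $s\gg\sqrt d$, lower bounds for a fixed linear functional are also too weak. We show that coverage forces the set to contain a sufficiently large part of a discrete product space, and we convert this into width by concentration of measure.

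Section 2 describes the model and states the lower bounds. Section 3 presents the matching algorithms, compares with earlier work and outlines the arguments. Complete proofs are in the appendices.

## 2 Problem Formulation

In round $t$ the learner sees two feature vectors $X_{1,t},X_{2,t}\in\mathbb R^{d+1}$, where $d\ge8$. The pairs are i.i.d. over time. The learner pulls an arm $\hat a_t$ and observes $Y_t=\langle X_{\hat a_t,t},\beta_*\rangle+\epsilon_t$, with independent $N(0,1)$ errors. The regret is
$$R_T=\sum_{t=1}^T r_t,\qquad r_t=\mathbb E\Big[\max_a\langle X_{a,t},\beta_*\rangle-\langle X_{\hat a_t,t},\beta_*\rangle\Big].$$

As in the lower bound construction of LYN, the first coefficient is known. We write $\beta_*=(\kappa,v)$, where $\kappa\in(0,1]$ is known and, for some $1\le s\le d$,
$$v\in\Theta_s=\{v\in\mathbb R^d:\|v\|_0\le s,\ \|v\|_1\le1\}.$$
We write $P_v$ and $R_T(v)$ for the law of the observations and the regret. The history before round $t$ consists of all earlier features, arms and rewards, together with the learner's internal randomness.

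**Definition 1 (Optimistic policy).** A policy is *optimistic* if, before seeing the features of round $t$, it forms from the history a random nonempty compact set $\mathcal C_t\subset\mathbb R^{d+1}$, and then pulls an arm maximizing $H_t(X_{a,t})$, where
$$H_t(x)=\max_{\beta\in\mathcal C_t}\langle x,\beta\rangle .$$

**Definition 2 (Honesty).** Let $\delta_t\in(0,1/4]$. An optimistic policy is *$s$-honest at level $(\delta_t)$* if there is a round $t_0$ such that
$$P_v\big((\kappa,v)\in\mathcal C_t\big)\ge1-\delta_t\qquad\text{for all }v\in\Theta_s,\ t\ge t_0 .$$

The sets need not be convex, symmetric or efficiently computable. They may use knowledge of the feature distribution, and coverage is required only one round at a time. Corollary 1 of LYN asserts this property for their algorithm, with $\delta_t=O(1/t)$.

Throughout, $c$ and $C$ denote positive absolute constants. The variable $N$ is standard normal with distribution function $\Phi$, and $z_\delta=\Phi^{-1}(1-\delta)$.

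### 2.1 Assumptions

Fix $\alpha\in(0,1]$. Let $Z_t=(U_t,V_t)$, where $V_t$ is uniform on $[-1,1]^d$, and $U_t$ is an independent symmetric variable with $P(|U_t|\le h)=h^\alpha$ for $h\in[0,1]$. Each result uses one of two designs.

**Assumption 1 (Dose design).** $X_{1,t}=Z_t/2$, $X_{2,t}=Z_t$ and $\kappa=1$.

**Assumption 2 (Independent design).** $\alpha=1$, $X_{1,t}=Z_t'/2$ and $X_{2,t}=Z_t$, where $Z_t'$ is an independent copy of $Z_t$.

These are benign problems. The features are bounded and sub-Gaussian, and the eigenvalues of $\mathbb E Z_tZ_t^\top$ lie in $[\alpha/3,1/3]$. Since the density of $U_t$ is symmetric and unimodal,
$$P(|U_t+x|\le h)\le h^\alpha\qquad(x\in\mathbb R,\ h>0).\tag{1}$$
Write $M_t=\langle Z_t,\beta_*\rangle$. In the dose design the gap between the arms is $|M_t|/2$. By (1), the margin condition of LYN holds on all of $\Theta_s$, with parameter $\alpha$ and $\Delta_*=2^{-1-1/\alpha}$. In the independent design it holds with $\Delta_*=\kappa/2$, so a small $\kappa$ represents the absence of a useful margin.

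For every unit vector $x=(x_0,x')$ we also have
$$P(|\langle Z_t,x\rangle|\le h)\le5h^\alpha .\tag{2}$$
If $x_0^2\ge1/2$, this follows from (1). Otherwise $\langle V_t,x'\rangle$ is log-concave with variance at least $1/6$, so its density is at most $\sqrt6$. By (2), conditionally on any event of probability at least $1/2$, the second moment matrix of the optimal arm has eigenvalues between two positive constants depending only on $\alpha$. This verifies the eigenvalue conditions of LYN.

**Remark 1.** LYN state their anti-concentration condition as $P(\langle X_{a,t},x\rangle^2\le h)\le\zeta h$ for all unit $x$ and all $h>0$. No bounded distribution in two or more dimensions satisfies this, because averaging $x$ over a circle gives a probability of order at least $\sqrt h$. Their proof uses the condition only at $h=1/(2\zeta K)$, where $K$ is the number of arms. By (2), that version holds here, with $\zeta$ depending only on $\alpha$.

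### 2.2 Regret Lower Bounds

Define $w_t>0$ by
$$w_t^2=\min\left\{1,\ \min\Big(\frac{s^2\log(1+\sqrt d/s)}{t},\frac{s}{\sqrt t}\Big)+\frac{s\log(1/\delta_t)}{t}\right\}.$$

**Theorem 1.** *Consider any optimistic policy that is $s$-honest at level $(\delta_t)$ from round $t_0$.*

*(a) Under Assumption 1,*
$$R_T(0)\ge c\,\alpha\sum_{t=t_0}^Tw_t^{1+\alpha}.$$
*If $\alpha=1$, the same bound holds for $R_T(v)$ at every $v$ with $\|v\|_0\le s/2$ and $\|v\|_1\le1/2$.*

*(b) Under Assumption 2,*
$$R_T(0)\ge c\,\kappa^{-2}\sum_{t=t_0}^T\min(w_t,\kappa)^3 .$$

The theorem allows $d\gg T$. Its bounds hold at fixed parameters, and they depend on the sparsity that the sets must allow for, even when the true sparsity is much smaller. In particular, take $s=d$, so that the policy uses no sparsity bound. Then $w_t^2\ge c\min(1,d^{3/2}/t)$. In the dose design with $\alpha=1$, the regret grows linearly from round $t_0$ until round $d^{3/2}$, and is asymptotically at least $c\,d^{3/2}\log T$.

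Part (b) shows that a polynomial loss also occurs with independent arms. If $s\le d^{1/2-\varepsilon}$, $T\ge2\max\{t_0,(s\log d)^2\}$ and $\kappa=s\sqrt{\log d/T}$, it gives regret of order at least $s\sqrt{T\log d}$.

We next identify the leading constant. Fix $\delta\in(0,1/4]$ and let
$$\rho(\theta)=\begin{cases}(1-\sqrt\theta)^2,&0\le\theta\le1/4,\\ 1/2-\theta,&1/4<\theta<1/2.\end{cases}$$
Let $d\to\infty$ and $s=s_d\to\infty$ in one of the following regimes.

- **(i)** $\log s/\log d\to\theta\in[0,1/2)$. Set $Q_d=2(1-\delta)\rho(\theta)\,s^2\log d$.
- **(ii)** $s/\sqrt d\to\infty$ and $s/d\to0$. Set $Q_d=\mathbb E(z_\delta+N)_+\cdot s\sqrt{2d}$.

Let $k=k_d$ be integers with $k^2\log d=o(Q_d)$. In both regimes this implies $k=o(s)$.

**Theorem 2.** *Suppose Assumption 1 holds with $\alpha=1$, and let $\varepsilon>0$. In either regime, for all sufficiently large $d$, every optimistic policy that is $s$-honest at the constant level $\delta$ satisfies*
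$$\liminf_{T\to\infty}\frac{R_T(v)}{\log T}\ge\Big(\frac35-\varepsilon\Big)Q_d$$
*at every $v$ with $\|v\|_0\le k$ and $\|v\|_1\le1/2$.*

## 3 An Optimal $\ell_1$-Confidence Ball

Unless stated otherwise, this section concerns the dose design. Let $A_t\in\{1/2,1\}$ be the chosen dose, so that $X_{\hat a_t,t}=A_tZ_t$. Put
$$G_t=\sum_{i<t}A_i^2V_iV_i^\top,\qquad\gamma=\frac5{24},\qquad\lambda=4\sqrt{\log d}.$$

### 3.1 Choice of the Radius

After rescaling by $\sqrt{\gamma t}$, the least squares estimator behaves like a Gaussian vector with identity covariance. Its large coordinates will form the center of the ball. The radius must bound the $\ell_1$-norm of the signal that may remain in the other coordinates. For a tolerance $\eta\in(0,1)$, a set $I\subseteq[d]$ and $y\in\mathbb R^I$, we use the following bound $B(y)$.

In regime (i), let
$$a=\sqrt{2(\rho(\theta)+\eta)\log d},\qquad\lambda'=\min\{2a,\sqrt{2\log d}\},$$
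$$p(x)=P(|x+N|>\lambda'),\qquad D=\eta s\{p(a)-p(0)\},$$
and define
$$B(y)=\begin{cases}s(a+2\eta\lambda),&\#\{j\in I:|y_j|>\lambda'\}\le|I|\,p(0)+D/2,\\ s(a+3\lambda),&\text{otherwise.}\end{cases}$$
An independent coin then replaces $B(y)$ by $0$ with probability $(1-\eta)\delta$. The count is a higher criticism test at a single threshold. The coin serves only to gain the factor $1-\delta$ in $Q_d$.

In regime (ii), let
$$B(y)^2=(1+\eta)\,s\,\Big[\|y\|_2^2-|I|+(z_\delta+\eta)\sqrt{2d}\Big]_+ .$$

### 3.2 The Algorithm

**Algorithm 1 ($\ell_1$-ball with a tested radius).** In each round $t$:

1. If $G_t\succeq(t/24)I_d$, set $y=\sqrt{\gamma t}\,G_t^{-1}\sum_{i<t}A_iV_i(Y_i-A_iU_i)$. Otherwise set $y=0$.
2. Let $\hat S=\{j:|y_j|>\lambda\}$. Let $\hat v_t$ equal $y/\sqrt{\gamma t}$ on $\hat S$ and zero elsewhere.
3. If some $|y_j|$ lies in $(\lambda,3\lambda]$, set $\tau_t=2\lambda s/\sqrt{\gamma t}$. Otherwise set $\tau_t=\{\lambda|\hat S|+B(y_{\hat S^c})\}/\sqrt{\gamma t}$.
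4. Act optimistically with $\mathcal C_t=\{\beta:\|\beta-(1,\hat v_t)\|_1\le\tau_t\}$.

### 3.3 Regret Analysis

**Theorem 3.** *In the setting of Theorem 2, for every $\varepsilon>0$ there is $\eta>0$ such that, for all sufficiently large $d$, Algorithm 1 is $s$-honest at level $\delta$ and*
$$\limsup_{T\to\infty}\frac{R_T(v)}{\log T}\le\Big(\frac35+\varepsilon\Big)Q_d\qquad\text{for every }v\in\Theta_k .$$
*In regime (ii), the condition $s/d\to0$ is not needed.*

Thus no shape improves on the $\ell_1$-ball in either regime, even by a constant factor. For $s=d$, Theorems 1 and 3 show that the best optimistic regret at sparse parameters has order exactly $d^{3/2}\log T$.

For finite horizons and $s\le d^{1/2-\varepsilon}$, a ball of deterministic radius already has the right order.

**Proposition 1.** *Under Assumption 1, there is an optimistic policy using $\ell_1$-balls that is $s$-honest at level $(\delta_t)$ from round $1$ and satisfies*
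$$\sup_{v\in\Theta_s}R_T(v)\le C\sum_{t\le T}\bar w_t^{1+\alpha},\qquad\bar w_t^2=\min\Big\{1,\frac{s^2\log(ed/s)+s\log(1/\delta_t)}t\Big\}.$$

**Corollary 1.** *Suppose Assumption 1 holds, $s\le d^{1/2-\varepsilon}$, $\delta_t=1/(4t)$ and $T\ge\max\{t_0^2,(s\log d)^4\}$. Among optimistic policies that are $s$-honest from round $t_0$, the minimax regret over $\Theta_s$ is, up to constants depending on $(\alpha,\varepsilon)$,*
$$\begin{cases}(s^2\log d+s\log T)^{\frac{1+\alpha}2}\,T^{\frac{1-\alpha}2},&0<\alpha<1,\\ (s^2\log d+s\log T)\log T,&\alpha=1.\end{cases}$$

Indeed, $w_t^2$ is of order $(s^2\log d+s\log T)/t$ for $\sqrt T\le t\le T$, and it remains to sum the bounds of Theorem 1 and Proposition 1. When $\log T=O(\log d)$, these are the rates in Theorem 2 of LYN. For $\alpha<1$ their statement omits the $\log T$ term, which the corollary shows to be necessary outside that range.

The next result shows that the loss is caused by optimism, since the problems themselves are much easier.

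**Proposition 2.** *For each $T$ there is a greedy policy with the following property. For all $1\le k\le d$ and $v\in\Theta_k$, under Assumption 1,*
$$R_T(v)\le C\{k\log(dT)\}^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2},$$
*and under Assumption 2, $R_T(v)\le C\sqrt{kT\log(dT)}$.*

For $\alpha=1$ and $d\ge T$, in the range of Corollary 1, the best honest optimistic policy therefore loses a factor of order at least $s\log T$ in worst-case regret.

### 3.4 Comparisons with Existing Literature

#### 3.4.1 Regret Bounds

The closest lower bound is that of Song and Zhou (2022). They show that LinUCB has regret of order $d^2\log^2T$ on explicit instances, and trace this to the excessive width of its self-normalized bounds. Liu and Song (2025) show that the Lasso has cumulative squared error of order $s\log d\log T$, and that this makes it suboptimal for bandits. These results concern particular procedures. To our knowledge, Theorem 1 is the first bound for sparse bandits that covers every valid confidence set.

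Lattimore and Szepesvári (2017) also treat optimism as a class. With a fixed action set, they show that it can be far from asymptotically optimal because it avoids informative arms. In our examples it pulls the more informative arm too often.

Chakraborty et al. (2023) and Lee et al. (2025) obtain upper bounds of the same order as LYN, by Thompson sampling and by forced sampling respectively. Those policies are outside Definition 1. Ben Yahmed et al. (2026) study the complementary question of whether LinUCB needs valid confidence sets.

Our lower bounds cannot hold for every feature distribution. As LYN observe, their algorithm is greedy when all arms have the same $\ell_\infty$-norm. They suggest that optimism helps when the magnitudes differ. Our examples show that unequal magnitudes can also make it costly.

#### 3.4.2 Confidence Sets

Lower bounds on the diameter of honest confidence sets go back to Li (1989). For sparse regression, see Nickl and van de Geer (2013) and Cai and Guo (2018). Cai and Guo (2017), following Cai and Low (2004), show that for $s\le d^{1/2-\varepsilon}$ an interval for a dense linear functional must have length of order $s\sqrt{\log d/t}$. Our aligned prior is their construction, and our second moment calculation follows Ingster et al. (2010).

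For $s\gg\sqrt d$ and large $t$, each fixed functional with bounded coefficients admits an interval of length $O(\sqrt{d/t})$. This is much smaller than the width $(s\sqrt d/t)^{1/2}$ that we prove necessary. Our argument in this range uses the blowing-up idea of Ahlswede et al. (1976). Deriving an expected size by integrating over tests goes back to Pratt (1961).

### 3.5 Proof Sketch for the Main Results

The function $H_t$ is positively homogeneous, so an optimistic policy gives the high dose whenever $H_t(Z_t)>0$. If $H_t(Z_t)$ exceeds the true mean $M_t$ by $w$, the policy errs whenever $-w<M_t<0$. This costs order $w^{1+\alpha}$ in that round.

Honesty forces the set to contain sparse perturbations of the parameter that the data cannot detect. We show that $w$ is then about as large as the $\ell_1$-norm of such a perturbation. A second moment bound gives Theorem 1. For Theorem 2, a policy with small regret has $G_t\approx\gamma tI_d$, so the sharp detection thresholds of the Gaussian sequence model apply. Algorithm 1 inverts tests that attain these thresholds.

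## Appendix A: Proof of Theorem 1

Fix a round $t\ge t_0$ and a parameter $v$ with $\|v\|_1\le1/2$. Let $J=[d]\setminus\operatorname{supp}(v)$, and regard vectors in $\mathbb R^J$ as vectors in $\mathbb R^d$. Define a slice of the confidence set and its width by
$$\mathcal S_t=\{u\in\mathbb R^J:(\kappa,v+u)\in\mathcal C_t\},\qquad W_t=\sup_{u\in\mathcal S_t}\langle V_t,u\rangle,$$
with $\sup\emptyset=-\infty$. Then $H_t(Z_t)\ge M_t+W_t$. Moreover, $W_t$ is independent of $M_t$, because it depends only on the history and on the coordinates of $V_t$ in $J$.

### A.1 From Width to Regret

**Lemma 1.** *Under Assumption 1, if $v=0$ or $\alpha=1$, then*
$$r_t\ge\frac{\alpha}{4(1+\alpha)}\,\mathbb E\min\{(W_t)_+,1/2\}^{1+\alpha}.\tag{3}$$
*Under Assumption 2, if $v=0$ and $0<w\le\kappa$, then*
$$r_t\ge\frac{w^3}{512\kappa^2}P_0(W_t\ge w).$$

*Proof.* Under Assumption 1, on the event $\{-W_t<M_t<0\}$ we have $H_t(Z_t)>0$. The high dose is then chosen, at a loss of $|M_t|/2$. In both stated cases, $M_t$ has density $\frac\alpha2|x|^{\alpha-1}$ on $[-1/2,1/2]$. Integrating over $M_t$ gives (3).

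Under Assumption 2, let $E$ be the event that $\kappa U_t$ and $\kappa U_t'$ both lie in $(-w,-3w/4)$. It has probability $w^2/(64\kappa^2)$ and is independent of $W_t$. On $E$, arm 2 is worse than arm 1 by at least $w/4$.

The event $E\cap\{\max(H_t(Z_t),H_t(Z_t'))>0\}$ contains $E\cap\{W_t\ge w\}$, and it is invariant under exchanging $Z_t$ and $Z_t'$. On a part of it with at least half its probability, $H_t(Z_t)$ attains the maximum. There $H_t(Z_t)>H_t(Z_t')/2$, so arm 2 is pulled. Multiplying the factors proves the claim. ∎

### A.2 From Coverage to Width

Let $m,q$ be positive integers and let $\mu>0$, with $m\le s-\|v\|_0$ and $m\mu\le1/2$. Take disjoint blocks $J_1,\dots,J_m\subseteq J$ of size $q$. Draw $u$ by choosing one coordinate uniformly from each block, independently, and setting the chosen coordinates to $\pm\mu$. All other coordinates are zero. We use two rules for the signs.

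- In the *symmetric prior*, the signs are independent and uniform.
- In the *prior aligned with* $x\in[-1,1]^d$, coordinate $j$ receives the sign of $x_j$.

In both cases $v+u\in\Theta_s$. For such a prior $\nu$, let $P_\nu=\int P_{v+u}\,d\nu(u)$. Likelihood ratios and divergences below refer to the history before round $t$.

Suppose $\nu$ is aligned with $x$, and $|x_j|\ge h>0$ on all blocks. Then $\langle x,u\rangle\ge hm\mu$ on the support of $\nu$, so honesty gives
$$P_\nu\Big(\sup_{u\in\mathcal S_t}\langle x,u\rangle\ge hm\mu\Big)\ge1-\delta_t .\tag{4}$$
The next lemma is the counterpart of (4) for the symmetric prior, which is harder to detect.

**Lemma 2.** *Let $\nu$ be the symmetric prior and let $\eta\in(0,1)$. There is an event $F$, determined by the history, such that*
$$P_\nu(F)\ge1-\delta_t-\frac4{\eta^2}\Big(\frac2m+t\mu^2\Big).$$
*For each history in $F$, with probability at least $1-e^{-\eta^2m/2}$ over $V_t$,*
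$$W_t\ge\mu\sum_{l=1}^m\max_{j\in J_l}|V_{t,j}|-2\eta m\mu .$$

*Proof.* Put $L=\eta^2m/4$ and $F=\{\nu(\mathcal S_t)\ge e^{-2L}\}$. Let $\ell_u=\log(dP_{v+u}/dP_v)$. Under $P_{v+u}$,
$$\ell_u=\sum_{i<t}(g_i\epsilon_i+g_i^2/2),\qquad g_i=\langle X_{\hat a_i,i},(0,u)\rangle .$$
Bounding $g_i^2$ by the sum over both arms gives $\mathbb Eg_i^2\le\frac5{12}\|u\|_2^2\le m\mu^2$. Hence
$$\mathbb E_{v+u}|\ell_u|\le\sqrt{tm\mu^2}+tm\mu^2/2\le1+tm\mu^2 .$$
By honesty, a change of measure and Markov's inequality,
$$\begin{aligned}1-\delta_t&\le\int P_{v+u}(u\in\mathcal S_t)\,d\nu(u)\\&\le P_\nu(F)+\int P_{v+u}(\ell_u>L)\,d\nu(u)+e^L\,\mathbb E_v[\mathbf 1_{F^c}\,\nu(\mathcal S_t)]\\&\le P_\nu(F)+\frac{1+tm\mu^2}L+e^{-L}.\end{aligned}$$
Since $e^{-L}\le1/L$, the first claim follows.

Now fix a history in $F$. The measure $\nu$ is a product over the $m$ blocks. Let $f(u)$ be the least number of blocks in which $u$ differs from a point of $\mathcal S_t\cap\operatorname{supp}\nu$, and let $\bar f=\int f\,d\nu$. The bounded differences inequality gives
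$$\nu(\mathcal S_t)\le e^{-2\bar f^2/m},\qquad\nu(f\ge\eta m)\le e^{-2(\eta m-\bar f)_+^2/m}.$$
The product of these two bounds is at most $e^{-\eta^2m}$. Therefore $\nu(f\ge\eta m)\le e^{2L-\eta^2m}=e^{-\eta^2m/2}$.

Let $u^*$ select in each block the coordinate with the largest $|V_{t,j}|$, with the sign of $V_{t,j}$. By symmetry, $u^*$ has law $\nu$. Also $\langle V_t,u^*\rangle=\mu\sum_l\max_{j\in J_l}|V_{t,j}|$. Changing one block lowers this inner product by at most $2\mu$. The second claim thus holds whenever $f(u^*)<\eta m$. ∎

**Lemma 3.** *Let $\psi(x)=e^x-1$ for an aligned prior and $\psi(x)=\cosh x-1$ for the symmetric prior. Then*
$$\mathbb E_v\Big(\frac{dP_\nu}{dP_v}\Big)^2\le\exp\Big\{tm^2\mu^4+\frac mq\psi(t\mu^2)\Big\}.$$

*Proof.* By data processing, we may assume that the rewards of both arms are revealed, with independent errors. The second moment is then $\iint(\mathbb Ee^{\Xi})^{t-1}d\nu(u)\,d\nu(u')$, where
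$$\Xi=\sum_{a=1}^2\langle X_{a,1},(0,u)\rangle\langle X_{a,1},(0,u')\rangle .$$
We have $|\Xi|\le1$ and $\mathbb E\Xi=\frac5{12}\langle u,u'\rangle$. Since $\mathbb E\langle V_1,u\rangle^4\le\|u\|_2^4/3$, we also have $\mathbb E\Xi^2\le\frac{25}{48}m^2\mu^4$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ now gives
$$(\mathbb Ee^\Xi)^{t-1}\le\exp\Big\{tm^2\mu^4+\tfrac5{12}(t-1)\langle u,u'\rangle\Big\}.$$
In each block, $u$ and $u'$ choose the same coordinate with probability $1/q$. The average of $\exp\{\frac5{12}(t-1)\langle u,u'\rangle\}$ is therefore at most $(1+\psi(t\mu^2)/q)^m$. ∎

### A.3 Completion of the Proof

Assume also that $\|v\|_0\le s/2$. By Lemma 1, it suffices to prove
$$P_v(W_t\ge2^{-11}w_t)\ge1/32.\tag{5}$$
Set $m=\lceil s/4\rceil$, $q=\lfloor\lceil d/4\rceil/m\rfloor$, $y=\sqrt d/s$ and $c_0=2^{-6}$. Then $q\ge1$ and $m/q\le8/y^2$.

Call $x$ *good* if $|x_j|\ge1/2$ for at least $\lceil d/4\rceil$ indices $j\in J$. Since $|J|\ge d/2$, the vector $V_t$ is good with probability at least $1/2$. For a good $x$, we place the blocks of the aligned prior among these indices.

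Let
$$\omega^2=\min\Big\{1,\frac{s^2\log(1+y)}t,\frac s{\sqrt t}\Big\},\qquad\mu=\frac{c_0\omega}s .$$
Then $m\mu\le c_0$, $tm^2\mu^4\le c_0^4$ and $t\mu^2\le c_0^2\log(1+y)$.

*Case 1: $y\ge2^{-7}$.* Fix a good $x$ and use the aligned prior. We have $\psi(t\mu^2)\le(1+y)^{c_0^2}-1\le c_0^2y$. The exponent in Lemma 3 is therefore at most $c_0^4+8c_0^2/y<\log2$. By Cauchy–Schwarz, $P_v(E)\ge P_\nu(E)^2/2$ for every event $E$ of the history. Applying this to (4) and integrating over $x=V_t$ gives
$$P_v(W_t\ge m\mu/2)\ge1/8 .$$

*Case 2: $y<2^{-7}$.* Since $d\ge s$, we have $s>2^{14}$ and $m\ge2^{12}$. Use the symmetric prior. Here $t\mu^2\le c_0^2y\le2^{-19}$ and $\psi(t\mu^2)\le c_0^4y^2$. The exponent in Lemma 3 is at most $9c_0^4<\log2$.

Lemma 2 with $\eta=1/8$ gives $P_\nu(F)\ge1/2$, and hence $P_v(F)\ge1/8$. The sum $\sum_l\max_{j\in J_l}|V_{t,j}|$ dominates a sum of $m$ independent uniform variables on $[0,1]$, so it is at least $m/2$ with probability at least $1/2$. It follows that
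$$P_v(W_t\ge m\mu/4)\ge\tfrac18\big(\tfrac12-e^{-32}\big)\ge1/32 .$$

In both cases, $P_v(W_t\ge2^{-10}\omega)\ge1/32$.

*The term involving $\delta_t$.* Let $\omega'^2=\min\{1,s\log(1/\delta_t)/t\}$, and now take $\mu=c_0\omega'/s$ and $q=1$. For a good $x$, the aligned prior is a point mass at some $u$, and
$$\mathrm{KL}(P_v\|P_{v+u})\le tm\mu^2/2\le c_0^2\log(1/\delta_t).$$
Apply $\mathrm{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2$ to $E=\{u\notin\mathcal S_t\}$. Since $P_{v+u}(E)\le\delta_t\le1/4$, we obtain $P_v(E)\le c_0^2+1/2\le3/4$. Integrating over $x=V_t$ gives $P_v(W_t\ge2^{-9}\omega')\ge1/8$.

Finally, $\max(\omega,\omega')\ge w_t/\sqrt2$, which proves (5). ∎

## Appendix B: Proof of Theorem 2

### B.1 Reduction to a Gaussian Experiment

Let $\xi_t=(\gamma t)^{-1/2}\sum_{i<t}A_iV_i\epsilon_i$, and let $\xi\sim N(0,I_d)$.

**Lemma 4.** *Fix $d$ and a policy. Suppose that $t_n\to\infty$, $v_n\in\Theta_s$ and $R_{t_n}(v_n)=o(t_n)$. Then, under $P_{v_n}$, we have $G_{t_n}/t_n\to\gamma I_d$ in probability and $\xi_{t_n}\Rightarrow\xi$.*

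*Proof.* By (1), for every $h>0$, the probability of a wrong dose in round $i$ is at most $h+2r_i/h$. The expected number of wrong doses before round $t_n$ is therefore $o(t_n)$.

With the optimal doses, the summands of $G_t$ are bounded and i.i.d. The symmetry $Z\mapsto-Z$ exchanges the two doses, so their mean is $\frac12(1+\frac14)\frac13I_d=\gamma I_d$. Chebyshev's inequality gives the first claim.

Because the errors are Gaussian, for every $x\in\mathbb R^d$,
$$\mathbb E\exp\Big\{\mathrm i\langle x,\xi_t\rangle+\frac{x^\top G_tx}{2\gamma t}\Big\}=1 .$$
The matrix $G_t/t$ is bounded, so the characteristic function of $\xi_{t_n}$ converges to $e^{-\|x\|_2^2/2}$. ∎

For $w>0$, define the nonincreasing function
$$f_d(w)=\inf\ \liminf_{n\to\infty}P_v\big(\sqrt{\gamma t_n}\,W_{t_n}\ge\sqrt w\big).$$
The infimum is over all policies and parameters $v$ allowed in Theorem 2, and all sequences $t_n\to\infty$ with $R_{t_n}(v)=o(t_n)$. By (3) and Fatou's lemma, along any such sequence,
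$$\liminf_n t_nr_{t_n}\ge\frac1{8\gamma}\int_0^\infty f_d(w)\,dw=\frac35\int_0^\infty f_d(w)\,dw .\tag{6}$$

We may assume that $\liminf_TR_T(v)/\log T$ is finite. Let it be attained along $T_n$, and let $t_n$ minimize $tr_t$ over $\log^2T_n\le t\le T_n$. Then $R_{t_n}\le R_{T_n}=O(\sqrt{t_n})$, so (6) applies. Moreover, $R_{T_n}\ge(1-o(1))\,t_nr_{t_n}\log T_n$. It therefore suffices to show that
$$\liminf_{d\to\infty}\ Q_d^{-1}\int_0^\infty f_d(w)\,dw\ge1 .\tag{7}$$

We use the priors of Section A.2 with $m=s-k\sim s$ and $\mu=a/\sqrt{\gamma t}$. The magnitude $a$ is chosen below and does not depend on $t$, so $m\mu\le1/2$ for large $t$. Let $\bar\nu$ be the law of $b=\sqrt{\gamma t}\,u$, which is finitely supported and does not depend on $t$. By Lemma 4, along the sequences above,
$$\frac{dP_\nu}{dP_v}=\int e^{\langle b,\xi_t\rangle-b^\top G_tb/(2\gamma t)}d\bar\nu(b)\ \Rightarrow\ \Lambda:=\int e^{\langle b,\xi\rangle-\|b\|_2^2/2}d\bar\nu(b).$$
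For every $h>0$ and every event $E$ of the history, $hP_v(E)+P_\nu(E^c)\ge\mathbb E_v\min(h,dP_\nu/dP_v)$. Consequently, for any such events $E_n$,
$$\liminf_n\big\{hP_v(E_n)+P_\nu(E_n^c)\big\}\ge\mathbb E\min(h,\Lambda).\tag{8}$$
The law of $\Lambda$ depends only on $(m,q,a)$ and on the type of prior. From now on, $o(1)$ refers to $d\to\infty$.

### B.2 Regime (i)

Fix $0<r<\rho(\theta)$ and $\eta\in(0,1)$. Set
$$a=\sqrt{2r\log d},\qquad q=\lfloor\eta(d-k)/(2m)\rfloor=d^{1-\theta+o(1)}.$$
With probability $1-o(1)$, at least $mq$ coordinates of $V_t$ in $J$ have absolute value at least $1-\eta$. For each such value $x$ of $V_t$, use the aligned prior on these coordinates. In distribution,
$$\Lambda=\prod_{l=1}^m\frac1q\sum_{j\in J_l}e^{a\xi_j-a^2/2}.$$
Let $\Lambda'\le\Lambda$ be obtained by deleting the terms with $\xi_j>\sqrt{2\log d}$. Since $r<\rho(\theta)\le(1-\sqrt\theta)^2$,
$$\mathbb E\Lambda'=\Phi(\sqrt{2\log d}-a)^m\ge1-m\,d^{-(1-\sqrt r)^2}\to1 .$$
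Also,
$$\mathbb E\Lambda'^2\le\exp\Big\{\frac mq\,e^{a^2}\,\Phi(\sqrt{2\log d}-2a)\Big\}.$$
If $r\le1/4$, then $r<1/2-\theta$, and the exponent is at most $d^{2\theta-1+2r+o(1)}\to0$. If $r>1/4$, the exponent is at most
$$d^{2\theta-1+2r-(2\sqrt r-1)^2+o(1)}=d^{2\theta-2(1-\sqrt r)^2+o(1)}\to0 .$$
Thus $\Lambda'\to1$ in $L^2$, and $\mathbb E\min(1,\Lambda)\to1$.

Apply (8) with $h=1$ to the event in (4), and integrate over $x$ using Fatou's lemma. This gives
$$f_d\big((1-\eta)^2m^2a^2\big)\ge1-\delta-o(1).$$
Since $f_d$ is nonincreasing, (7) follows by letting $r\uparrow\rho(\theta)$ and $\eta\downarrow0$.

### B.3 Regime (ii)

Fix $\sigma>0$ and $\eta\in(0,1/3)$. Use the symmetric prior with
$$q=\lfloor(d-k)/m\rfloor,\qquad a^2=\sigma\sqrt{2d}/m .$$
Then $q\to\infty$, $mq\sim d$ and $a\to0$. We have $\Lambda=\prod_{l\le m}(1+\Gamma_l)$, where
$$\Gamma_l=\frac1q\sum_{j\in J_l}\big(e^{-a^2/2}\cosh(a\xi_j)-1\big).$$
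These variables are i.i.d. and centered, with
$$\mathbb E\Gamma_l^2=\frac{\cosh(a^2)-1}q\sim\frac{\sigma^2}m,\qquad\mathbb E\Gamma_l^4=O(a^8/q^2)=O(m^{-2}).$$
Lyapunov's theorem gives $\sum_l\Gamma_l\Rightarrow\sigma N$. In addition, $\sum_l\Gamma_l^2\to\sigma^2$ and $\max_l|\Gamma_l|\to0$ in probability. Hence $\Lambda\Rightarrow e^{\sigma N-\sigma^2/2}$. Taking $h=e^{\sigma^2/2-\sigma z_\delta}$ and splitting the limiting expectation at $N=\sigma-z_\delta$, we obtain
$$\mathbb E\min(h,\Lambda)\to h\,\Phi(z_\delta-\sigma)+\delta .$$

Since $t\mu^2=a^2/\gamma\to0$ and $m\to\infty$, the event of Lemma 2 satisfies $P_\nu(F^c)\le\delta+o(1)$. By (8),
$$\liminf_nP_v(F)\ge\Phi(z_\delta-\sigma)-o(1).$$
Since $q\to\infty$, the average $m^{-1}\sum_l\max_{j\in J_l}|V_{t,j}|$ tends to $1$ in probability. Lemma 2 therefore gives
$$f_d\big((1-3\eta)^2m\sigma\sqrt{2d}\big)\ge\Phi(z_\delta-\sigma)-o(1).$$
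Integrate over $\sigma$ by Fatou's lemma, use $\int_0^\infty\Phi(z_\delta-\sigma)\,d\sigma=\mathbb E(z_\delta+N)_+$, and let $\eta\downarrow0$. This proves (7). ∎

## Appendix C: Proof of Theorem 3

**Lemma 5.** *Under Assumption 1, let $\mathcal C_t$ be the $\ell_1$-ball with center $(1,\hat v_t)$ and radius $\tau_t$. Put $e_t=\|\hat v_t-v\|_1$. Then $r_t\le\frac12\mathbb E(\tau_t+e_t)^{1+\alpha}$. If $\alpha=1$, then*
$$r_t\le\tfrac18\,\mathbb E\big[(\tau_t+e_t)^2+e_t^2\big].$$

*Proof.* We have $M_t-e_t\le H_t(Z_t)\le M_t+e_t+\tau_t$. A wrong dose therefore requires $-(\tau_t+e_t)\le M_t\le e_t$, and it costs $|M_t|/2$. Condition on the history and apply (1). For $\alpha=1$, use that the density of $M_t$ is at most $1/2$. ∎

**Lemma 6.** *Fix $\eta\in(0,1)$.*

*(a) For all large $d$, all $I\subseteq[d]$ and all $s$-sparse $b\in[-2\lambda,2\lambda]^I$,*
$$P\big(\|\xi\|_\infty<\lambda,\ B(b+\xi_I)>\|b\|_1\big)>1-\delta .$$

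*(b) There is a function $\varepsilon(\eta)$, tending to $0$ as $\eta\to0$, such that*
$$\limsup_{d\to\infty}\ \max_{|I|\ge d-k}\ \mathbb EB(\xi_I)^2/Q_d\le1+\varepsilon(\eta).$$

*Proof.* Note first that $P(\|\xi\|_\infty\ge\lambda)\le d^{-7}$.

*Regime (i).* Let $r=\rho(\theta)+\eta$. We claim that
$$D\to\infty\quad\text{and}\quad d\,p(0)/D^2\to0 .\tag{9}$$
There are three cases.

- If $r\ge1$, then $d\,p(0)\le1$ and $p(a)\ge1/2$. Since $s\to\infty$, (9) follows.
- If $1/4\le r<1$, then $d\,p(0)\le1$ and $D=d^{\theta-(1-\sqrt r)^2+o(1)}$. The exponent is positive. For $\theta\le1/4$ this follows from $r>\rho(\theta)$, and for $\theta>1/4$ from $(1-\sqrt r)^2\le1/4$.
- If $r<1/4$, then $\theta>1/4$ and $r>1/2-\theta$. Here $D=d^{\theta-r+o(1)}$ and $d\,p(0)\le d^{1-4r}$, which gives (9).

Ignore the coin for the moment. If fewer than $\eta s$ coordinates satisfy $|b_j|\ge a$, then $\|b\|_1<s(a+2\eta\lambda)\le B$.

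Otherwise, because $p(x)$ increases with $|x|$, the count has mean $|I|p(0)+D'$ for some $D'\ge D$. Its variance is at most $d\,p(0)+D'$. By Chebyshev's inequality, $B=s(a+3\lambda)>\|b\|_1$ except with probability at most $4d\,p(0)/D^2+4/D=o(1)$.

Including the coin, the probability in (a) is at least $1-(1-\eta)\delta-o(1)$, uniformly in $I$ and $b$. This proves (a).

When $b=0$, the count exceeds its threshold with probability at most $4d\,p(0)/D^2=o(1)$. Hence
$$\mathbb EB(\xi_I)^2\le\{1-(1-\eta)\delta\}\,s^2(a+2\eta\lambda)^2+o(s^2\log d),$$
which proves (b).

*Regime (ii).* Write $\langle b,\xi_I\rangle=\|b\|_2N$. We have
$$2\|b\|_2N\ge-\frac\eta{1+\eta}\|b\|_2^2-\frac{1+\eta}\eta N^2 .$$
It follows that $B(b+\xi_I)^2>s\|b\|_2^2\ge\|b\|_1^2$ whenever
$$\|\xi_I\|_2^2-|I|-\frac{1+\eta}\eta N^2+(z_\delta+\eta)\sqrt{2d}>0 .$$
Along any sequence with $|I|/d\to\iota\in[0,1]$, the left side divided by $\sqrt{2d}$ converges in law to $N(z_\delta+\eta,\iota)$. Since $z_\delta>0$, the limiting probability is at least $\Phi(z_\delta+\eta)>1-\delta$. Passing to subsequences proves (a).

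For $|I|\ge d-k$, the central limit theorem and boundedness in $L^2$ give
$$\mathbb EB(\xi_I)^2\sim(1+\eta)\,s\sqrt{2d}\;\mathbb E(z_\delta+\eta+N)_+ .$$
This proves (b). Neither argument used $s/d\to0$. ∎

We now fix a large $d$ and analyze Algorithm 1. Let $\tilde\xi_t=y-\sqrt{\gamma t}\,v$, where $y$ is computed in round $t$.

**Step 1: Uniform normal approximation.** We have $G_t\succeq\frac14\sum_{i<t}V_iV_i^\top$, and the right side has mean $\frac{t-1}{12}I_d$. By Hoeffding's inequality applied entrywise, the condition in line 1 fails with probability exponentially small in $t$, uniformly in $v$.

When the condition holds, $\tilde\xi_t=\gamma tG_t^{-1}\xi_t$ and $\|\tilde\xi_t\|_2\le5\|\xi_t\|_2$. When it fails, $\|\tilde\xi_t\|_2\le\sqrt t$. The coordinates of $\xi_t$ are sub-Gaussian with variance proxy $1/\gamma$. Hence
$$\sup_t\sup_{v\in\Theta_s}\mathbb E_v\|\tilde\xi_t\|_2^4<\infty .\tag{10}$$
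By construction, $\sqrt{\gamma t}\,\tau_t\le Cd\lambda$ and $\sqrt{\gamma t}\,e_t\le\|\tilde\xi_t\|_1+d\lambda$. Lemma 5 then shows that $tr_t$ is bounded uniformly in $t$ and $v$. Lemma 4 therefore applies to all sequences $t_n\to\infty$ and $v_n\in\Theta_s$, and it gives $\tilde\xi_{t_n}\Rightarrow\xi$.

**Step 2: Honesty.** Put $b=\sqrt{\gamma t}\,v$ and $I=\{j:|b_j|\le2\lambda\}$. Suppose that $\|\tilde\xi_t\|_\infty<\lambda$. Then $\hat S\subseteq\operatorname{supp}(v)$ and $\sqrt{\gamma t}\,e_t\le2\lambda s$. The first radius in line 3 thus covers the parameter.

If the second radius is used, no $|y_j|$ lies in $(\lambda,3\lambda]$. This forces $\hat S^c=I$, and so $\sqrt{\gamma t}\,e_t\le\lambda|\hat S|+\|b_I\|_1$. In either case, coverage holds on the event
$$\big\{\|\tilde\xi_t\|_\infty<\lambda,\ B(b_I+\tilde\xi_{t,I})>\|b_I\|_1\big\}.\tag{11}$$

Suppose that the coverage probability is below $1-\delta$ along some sequence $(t_n,v_n)$ with $t_n\to\infty$. Pass to a subsequence on which $I$ is constant and $b_I$ converges. The limit is $s$-sparse and lies in $[-2\lambda,2\lambda]^I$.

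For each outcome of the coin, $B$ is lower semicontinuous. Thus (11) is an open condition on $(\tilde\xi_t,b_I)$. By Step 1, the portmanteau theorem and Lemma 6(a), the lower limit of its probability exceeds $1-\delta$. This is a contradiction, so the algorithm is honest.

**Step 3: Regret.** Fix $v\in\Theta_k$, and let $J$ be the complement of its support. As $t\to\infty$, the coordinates of $y$ on the support diverge in probability. The operations in lines 2 and 3 are almost everywhere continuous in the remaining coordinates. Hence $\sqrt{\gamma t}\,(\tau_t,e_t)$ converges in law to a pair $(\tau,e)$ determined by $\xi$ and the coin. By (10), the second moments also converge.

On $\{\|\xi\|_\infty<\lambda\}$ we have $e\le k\lambda$ and $\tau\le k\lambda+B(\xi_J)$. The complement has probability at most $d^{-7}$. On it, $e\le\|\xi\|_1$ and $\tau\le Cd\lambda$, so by Cauchy–Schwarz it contributes $o(1)$ to the second moments as $d\to\infty$.

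Since $k^2\lambda^2=o(Q_d)$, Lemmas 5 and 6(b) give
$$\limsup_{t\to\infty}tr_t\le\frac1{8\gamma}\big(1+\varepsilon(\eta)+o(1)\big)Q_d,$$
uniformly over $v\in\Theta_k$. Since $1/(8\gamma)=3/5$, choosing $\eta$ small and summing over $t$ completes the proof. ∎

## Appendix D: Proofs of the Propositions

### D.1 Proof of Proposition 1

Draw independent standard normal variables $\epsilon_i'$ and form
$$\tilde Y_i=Y_i/A_i-U_i+\sqrt{4-A_i^{-2}}\,\epsilon_i' .$$
Given the past, $Z_i$ and $A_i$, the variable $\tilde Y_i-\langle V_i,v\rangle$ is $N(0,4)$. The pairs $(V_i,\tilde Y_i)$ thus form an i.i.d. regression sample under every policy. Let $\hat v_t$ be the least squares estimator over $\Theta_s$ based on the first $n=t-1$ pairs.

Fix $x\ge1$ and put $L=s\log(ed/s)+x$. We claim that
$$P_v\big(e_t^2>CsL/t\big)\le e^{-x}.\tag{12}$$
Since $e_t\le2$, we may assume that $t$ exceeds a large multiple of $L$. The vector $\hat v_t-v$ is supported on one of at most $(ed/s)^s$ fixed sets of size at most $2s$.

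By Theorem 5.39 of Vershynin (2012), an $n\times l$ matrix with independent isotropic rows of bounded sub-Gaussian norm has least singular value at least $\sqrt n-C\sqrt l-h$, except with probability $2e^{-ch^2}$. Combine this with a chi-square tail bound and a union bound. With probability at least $1-e^{-x}$, the following two statements hold on each of these supports.

- The Gram matrix has least eigenvalue at least $n/6$.
- The projection of the noise onto the corresponding columns has squared norm at most $CL$.

The least squares inequality bounds the norm of the in-sample prediction error by twice the norm of this projection. Hence $\|\hat v_t-v\|_2^2\le CL/t$, and Cauchy–Schwarz gives (12).

By (12), the radius $\tau_t=C\bar w_t$ is honest from round $1$. Integrating (12) gives $\mathbb Ee_t^2\le C\bar w_t^2$. Lemma 5 completes the proof. ∎

### D.2 Proof of Proposition 2

We use a standard exponential weights argument with a sparsity prior; see, for example, Gerchinovitz (2013). On the grid $\Theta_d\cap(dT)^{-1}\mathbb Z^d$, let $\pi_1(u)\propto(4d^2T)^{-\|u\|_0}$. At most $(2d^2T)^j$ grid points have $j$ nonzero entries, so the normalizing sum is at most $2$. Rounding $v$ toward zero gives a grid point $u^*$ with
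$$\|u^*-v\|_1\le1/T,\qquad\log(1/\pi_1(u^*))\le Ck\log(dT).$$
Define
$$\pi_t(u)\propto\pi_1(u)\exp\Big\{-\frac14\sum_{i<t}\big(Y_i-\langle X_{\hat a_i,i},(\kappa,u)\rangle\big)^2\Big\}.$$
Let $\hat v_t$ be the mean of $\pi_t$, and pull the arm that is best for $(\kappa,\hat v_t)$.

Put $g_i(u)=\langle X_{\hat a_i,i},(0,u-v)\rangle\in[-2,2]$ and
$$\Psi_t=\sum_u\pi_1(u)\exp\sum_{i\le t}\Big(\frac{\epsilon_ig_i(u)}2-\frac{g_i(u)^2}4\Big).$$
Averaging over $\epsilon_t$ alone gives
$$\mathbb E_{\epsilon_t}\frac{\Psi_t}{\Psi_{t-1}}=\sum_u\pi_t(u)e^{-g_t(u)^2/8}\le1-\frac{g_t(\hat v_t)^2}{16}.$$
By Jensen's inequality, $\mathbb E\log\Psi_T\le-\frac1{16}\sum_t\mathbb Eg_t(\hat v_t)^2$. Keeping only the term $u^*$ gives $\mathbb E\log\Psi_T\ge\log\pi_1(u^*)-1$.

Given the history, the mean of $g_t(\hat v_t)^2$ is at least $c\|\hat v_t-v\|_2^2$. In the dose design this holds with $c=1/12$. In the independent design it follows from (2) and a union bound over the two arms. Therefore
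$$\sum_{t\le T}\mathbb E\|\hat v_t-v\|_2^2\le Ck\log(dT).\tag{13}$$

Under Assumption 1, a wrong dose requires $|M_t|\le|\langle V_t,\hat v_t-v\rangle|$. Conditioning on $V_t$ and the history, (1) gives
$$r_t\le\mathbb E|\langle V_t,\hat v_t-v\rangle|^{1+\alpha}\le\big(\mathbb E\|\hat v_t-v\|_2^2\big)^{\frac{1+\alpha}2}.$$
Under Assumption 2,
$$r_t\le\sum_a\mathbb E|\langle X_{a,t},(0,\hat v_t-v)\rangle|\le\big(\mathbb E\|\hat v_t-v\|_2^2\big)^{1/2}.$$
Both bounds of the proposition follow from (13) and Hölder's inequality. ∎
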